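\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\textbf{Asymptotic Normality of Smoothed Quantile Estimators
via Characteristic Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the central limit theorem of Maanan, Dermoune and
El~Ghini for the estimators $\hat q_n(z,h)$, which join the empirical quantiles ($h=0$)
to the sample mean ($h\to\infty$). Following Smirnov and Huber, we read the distribution
function of the estimator from the sign of its score. The characteristic function of the
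score is an exact $n$th power, and one application of dominated convergence gives its
limit. The proof quotes no central limit theorem, and it needs neither consistency, nor
a stochastic remainder estimate, nor a Lindeberg condition.

The same calculation recovers the linear representation of the estimator. It also shows
that, along each line of parameters targeting a fixed quantile, the normal approximation
is uniform over all $h\ge0$.
\end{abstract}

\section{Introduction}

The sample mean and the sample quantiles are both asymptotically normal, but the two
facts are usually proved with different amounts of work. Let $Y_1,\dots,Y_n$ be
independent copies of a real random variable $Y$ with mean $m$, finite variance,
distribution function $F$ and continuous positive density $f$. The sample mean $\bar Y_n$
and the empirical distribution function $\hat F$ satisfy, for $\tau\in(0,1)$,
\[
\sqrt n(\bar Y_n-m)\xrightarrow{d}\mathcal N(0,\Var(Y)),\qquad
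\sqrt n\big(\hat F^{-1}(\tau)-F^{-1}(\tau)\big)\xrightarrow{d}
\mathcal N\!\left(0,\frac{\tau(1-\tau)}{f(F^{-1}(\tau))^2}\right).
\]
The first limit follows in a few lines from a second-order expansion of $e^{iu}$
\citep[Section~27]{Billingsley1995}. The second is normally deduced from a central limit
theorem by a further argument.

\citet{Maanan2025a} introduced a family of estimators lying between these two and stated
its central limit theorem. Their sketch of proof expands the objective function by
Knight's identity and requires uniform control of a random remainder. The later proofs in
\citet{Maanan2025b} and \citet{Maanan2026} use empirical process theory.

The theorem can also be obtained from the general theory of convex M-estimators, for
instance by the convexity lemmas of \citet{Hjort1993}. The shortest general arguments we
know use the inversion of \citet{Smirnov1952} and \citet{Huber1964}: the estimator lies to
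the left of $x$ when the empirical score at $x$ is nonnegative. It then remains to find the
limit law of the score at a point that moves with $n$. Huber treats the summands as a
triangular array and verifies Lindeberg's condition; see also
\citet[Section~7.2]{Serfling1980}. \citet{Ghosh1971}, for quantiles, and
\citet[Section~2]{Ferger2025}, for general convex losses, compare the score with its value
at a fixed point, bound the variance of the difference, and use the classical central
limit theorem at the fixed point.

Each of these proofs consists of a central limit theorem together with a reduction to it.
Can the few lines that handle the sample mean handle the whole family directly?

\section{The Estimators and Their Score}
\label{sec:family}

Throughout, either $h>0$ and $z\in\mathbb R$, or $h=0$ and $z\in(-1,1)$. The objective
function of \citet{Maanan2025a} is
\[
\hat M(x)=\frac1n\sum_{j=1}^n\Big[|Y_j-x|-z(Y_j-x)+\frac h2(Y_j-x)^2\Big].
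\]
Put $\psi(u)=2\cdot\mathbf 1\{u\ge0\}-1+z+hu$. The function $\hat M$ is convex, and its
right derivative is the empirical score
\[
\hat\Psi(x)=\frac1n\sum_{j=1}^n\psi(x-Y_j)=2\hat F(x)-1+z+h(x-\bar Y_n).
\]
The score is nondecreasing and right-continuous, negative near $-\infty$ and positive near
$+\infty$. Hence $\{x:\hat\Psi(x)\ge0\}$ is a closed half-line, whose endpoint is the
smallest minimiser of $\hat M$. This endpoint is the estimator $\hat q_n=\hat q_n(z,h)$, so
\begin{equation}
\label{eq:inversion}
\hat q_n\le x\iff\hat\Psi(x)\ge0 .
\end{equation}
This is the inversion of Smirnov and Huber.

\section{Main Contributions}

The paper provides:
\begin{itemize}
\item[i)] a complete proof of Theorem~1 of \citet{Maanan2025a}, for all the pairs $(z,h)$
above, from \eqref{eq:inversion} and one limit of characteristic functions;
\item[ii)] the linear representation of $\hat q_n$, which the proof does not need, as a
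by-product;
\item[iii)] a version of the theorem that is uniform in $h$, which is held fixed in the
earlier statements.
\end{itemize}

Neither the inversion nor the expansion of $e^{iu}$ is new. The simplification is to apply
the expansion to the uncentred score at the moving point. Its linear term then gives the
denominator of the asymptotic variance and its quadratic term gives the numerator.

Besides dominated convergence, the proof uses only L\'evy's continuity theorem
\citep[Sections~26 and~29]{Billingsley1995}: if the characteristic functions of random
variables, or vectors, $Z_n$ converge pointwise to that of $Z$, then
$Z_n\xrightarrow{d}Z$.

Section~\ref{sec:normality} contains the proof and compares it with the earlier ones.
Section~\ref{sec:consequences} treats ii) and iii), and Section~\ref{sec:conclusion}
concludes.

\section{Asymptotic Normality}
\label{sec:normality}

\paragraph{Regularity assumptions.}
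The hypotheses are those of \citet{Maanan2025a}:
\begin{itemize}
\item[(A1)] $\E Y^2<\infty$ and the law of $Y$ has no atoms;
\item[(A2)] this law has a density $f>0$, and $f$ is continuous.
\end{itemize}
The population score
\[
\Psi(x)=\E\,\psi(x-Y)=2F(x)-1+z+h(x-m)
\]
is then continuous and strictly increasing, and it changes sign. Its unique zero
$q=q(z,h)$ is the minimiser of $\E\hat M$. We write $D=\Psi'(q)=2f(q)+h>0$.

\paragraph{Variance of the score.}
Let $X=\psi(q-Y)$ and $B=\E X^2$. Since $\psi$ has at most one zero and $Y$ is not
constant, $B>0$. We have $\E X=\Psi(q)=0$ and, almost surely, $X=S+h(q-Y)+z$ with
$S=\sgn(q-Y)$. As $\E S=2F(q)-1$ and $S\,(q-Y)=|Y-q|$,
\begin{align}
B&=\Var(S)+2h\Cov(S,q-Y)+h^2\Var(Y)\notag\\
&=4F(q)(1-F(q))+2h\big[\E|Y-q|-(m-q)(1-2F(q))\big]+h^2\Var(Y).
\label{eq:B}
\end{align}

\begin{theorem}[Central Limit Theorem of Maanan, Dermoune and El Ghini]
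\label{thm:CLT}
Assume (A1)--(A2), and let $q=q(z,h)$ and $B=B(z,h)$ be as in \eqref{eq:B}. Then
\[
\sqrt n\big(\hat q_n(z,h)-q\big)\xrightarrow{d}
\mathcal N\!\left(0,\frac{B}{(2f(q)+h)^2}\right).
\]
\end{theorem}

\begin{proof}
Fix $t\in\mathbb R$, and put $x_n=q+t/\sqrt n$ and $X_n=\psi(x_n-Y)$. Because $\Psi(q)=0$,
$\Psi'(q)=D$ and $\Prob(Y=q)=0$,
\begin{equation}
\label{eq:facts}
\sqrt n\,\E X_n\to Dt,\qquad X_n\to X\ \text{a.s.},\qquad
|X_n|\le1+|z|+h(|t|+|Y-q|)\in L^2 .
\end{equation}
By Taylor's formula, $e^{iu}=1+iu-\frac12u^2r(u)$ for real $u$, where $r$ is continuous,
$|r|\le1$ and $r(0)=1$. Independence therefore gives, for every real $s$,
\begin{equation}
\label{eq:cf}
\E\,e^{is\sqrt n\,\hat\Psi(x_n)}
=\left(1+\frac{is\sqrt n\,\E X_n-\frac12s^2\,\E\big[X_n^2\,r(sX_n/\sqrt n)\big]}{n}\right)^{\!n}
\longrightarrow e^{\,isDt-\frac12s^2B},
\end{equation}
since the numerator tends to $isDt-\frac12s^2B$ by \eqref{eq:facts} and dominated
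convergence. By the continuity theorem,
$\sqrt n\,\hat\Psi(x_n)\xrightarrow{d}\mathcal N(Dt,B)$. This law has no atom at $0$, so
\eqref{eq:inversion} gives
\[
\Prob\big(\sqrt n(\hat q_n-q)\le t\big)=\Prob\big(\sqrt n\,\hat\Psi(x_n)\ge0\big)
\longrightarrow\Phi\big(Dt/\sqrt B\big),
\]
where $\Phi$ is the standard normal distribution function.
\end{proof}

\paragraph{Remark.}
Given a zero $q$ of $\Psi$, the argument uses only that $0<\Var(Y)<\infty$ and that $F$ is
differentiable at the single point $q$, with $2F'(q)+h>0$. The choice of minimiser when
$h=0$ is also immaterial. Any measurable minimiser $\tilde q_n$ of $\hat M$ satisfies
\[
\{\hat\Psi(x_n)>0\}\subseteq\{\tilde q_n\le x_n\}\subseteq\{\hat\Psi(x_n)\ge0\},
\]
and the probabilities of the two outer events have the same limit.

\paragraph{Comparison with earlier proofs.}
Every proof has to compute $D$ and $B$. Table~\ref{tab:proofs} lists what each one needs in
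addition. The arguments of Huber and of Ghosh and Ferger are the closest to ours. They are
already short, and the saving over them is one stage, namely the reduction of the moving
score to a quoted central limit theorem. That stage has not been moved elsewhere.
Display~\eqref{eq:cf} is the usual proof of the classical central limit theorem, with
$X_n$ written in place of $X$, and it becomes no longer because dominated convergence
allows the integrand to depend on $n$. The jump of $\psi$ requires only the observation
that $\Prob(Y=q)=0$.

\begin{table}[!ht]
\centering\small
\caption{Ingredients of the proofs of Theorem~\ref{thm:CLT}.}
\label{tab:proofs}
\begin{tabular}{p{4.7cm}p{3.7cm}p{7cm}}
\toprule
Method & Limit theorem quoted & Further steps\\
\midrule
\citet{Maanan2025a,Maanan2025b} & classical CLT &
consistency, Knight's identity, uniform remainder bound, linear representation\\[2pt]
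\citet{Hjort1993} & classical CLT &
quadratic expansion, convexity lemma, convergence of minimisers\\[2pt]
\citet{Huber1964} & CLT for triangular arrays &
inversion, standardisation, convergence of variances, Lindeberg's condition\\[2pt]
\citet{Ghosh1971}, \citet{Ferger2025} & classical CLT &
inversion, splitting of the score, variance bound for the remainder, Slutsky's lemma\\[2pt]
This paper & continuity theorem & inversion, display \eqref{eq:cf}\\
\bottomrule
\end{tabular}
\end{table}

\section{Linear Representation and Parameter Geometry}
\label{sec:consequences}

The limit \eqref{eq:cf} depends only on the three properties in \eqref{eq:facts}:
convergence of the scaled means, almost sure convergence, and a square-integrable bound.
Two other choices of $X_n$ give two further results.

\subsection{Linear Representation}

The following expansion is the intermediate step in \citet{Maanan2025a}. The idea of
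deducing such an expansion from the inversion is due to \citet{Ghosh1971}.

\begin{corollary}[Linear Representation]
Under (A1)--(A2),
\[
\sqrt n(\hat q_n-q)=\frac1{D\sqrt n}\sum_{j=1}^n\big[\sgn(Y_j-q)+h(Y_j-q)-z\big]+o_p(1).
\]
\end{corollary}

\begin{proof}
Let $T_n$ be the left side. The main term on the right is almost surely
$W_n=-\sqrt n\,\hat\Psi(q)/D$. Replace $sX_n$ by $sX_n+s'X$ in \eqref{eq:cf}. Since
$\E X=0$, the joint characteristic function of
$(\sqrt n\,\hat\Psi(x_n),\sqrt n\,\hat\Psi(q))$ at $(s,s')$ tends to
$\exp\{isDt-\frac12(s+s')^2B\}$. This is the characteristic function of $(D(t-W),-DW)$ with
$W\sim\mathcal N(0,B/D^2)$. Neither coordinate has atoms, so \eqref{eq:inversion} gives
\[
\Prob(T_n\le t,\ W_n\le w)\to\Prob(W\le t,\ W\le w)\qquad\text{for all }t,w\in\mathbb R .
\]
Thus $(T_n,W_n)\xrightarrow{d}(W,W)$, and $T_n-W_n\to0$ in probability.
\end{proof}

\subsection{Uniformity Along Lines of Constant Quantile}

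Fix $\tau\in(0,1)$ and let $q=F^{-1}(\tau)$. As \citet{Maanan2025a} observed, the
parameters for which $q(z,h)=q$ form the line
\[
z(\tau,h)=1-2\tau+h(m-q),\qquad h\ge0 .
\]
Let $v(\tau,h)$ denote the variance in Theorem~\ref{thm:CLT} at the point $(z(\tau,h),h)$.

\begin{corollary}[Uniformity in the Smoothing Level]
Under (A1)--(A2), as $n\to\infty$,
\[
\sup_{h\ge0}\ \sup_{t\in\mathbb R}\
\Big|\Prob\Big(\sqrt n\big(\hat q_n(z(\tau,h),h)-q\big)\le t\Big)
-\Phi\Big(t/\sqrt{v(\tau,h)}\Big)\Big|\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
Dividing the score by $1+h$ does not affect \eqref{eq:inversion}. With $\lambda=h/(1+h)$,
it turns $\psi(x-Y)$ into
\[
\chi_\lambda(x)=2(1-\lambda)\big(\mathbf 1\{Y\le x\}-\tau\big)+\lambda(x-q+m-Y),
\]
which is also defined at $\lambda=1$. Put $D_\lambda=2(1-\lambda)f(q)+\lambda$ and
$B_\lambda=\E[\chi_\lambda(q)^2]$. Both are continuous on $[0,1]$. They equal $D/(1+h)$ and
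$B/(1+h)^2$ for $\lambda<1$, and $1$ and $\Var(Y)$ at $\lambda=1$. Hence they are positive,
and $v(\tau,h)=B_\lambda/D_\lambda^2$.

Suppose the claim fails. Then along a subsequence there are levels $h_n$ for which the
supremum over $t$ stays above some $\varepsilon>0$, and we may assume that
$\lambda_n=h_n/(1+h_n)\to\lambda\in[0,1]$. For fixed $t$, the variables
$X_n=\chi_{\lambda_n}(q+t/\sqrt n)$ satisfy
\[
\sqrt n\,\E X_n\to D_\lambda t,\qquad X_n\to\chi_\lambda(q)\ \text{a.s.},\qquad
|X_n|\le2+|t|+|Y-m| .
\]
By the proof of Theorem~\ref{thm:CLT}, the probability in the statement, taken at $h=h_n$,
tends to $\Phi(D_\lambda t/\sqrt{B_\lambda})$. So does $\Phi(t/\sqrt{v(\tau,h_n)})$, by
continuity. Pointwise convergence of distribution functions to a continuous distribution
function is uniform (P\'olya's theorem; \citealp[Section~1.5]{Serfling1980}). The supremum
over $t$ therefore tends to $0$ along the subsequence, a contradiction.
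\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Once the estimator is described by the sign of its score, its central limit theorem follows
from the same calculation as that of the sample mean. The calculation treats $h=0$ and
$h>0$ together and requires smoothness of $F$ at one point only. Along a line of constant
quantile, it also justifies the normal approximation for every deterministic sequence of
smoothing levels, including sequences that tend to $0$ or to $\infty$.

\begin{thebibliography}{10}

\bibitem[Billingsley(1995)]{Billingsley1995}
P.~Billingsley.
\newblock \emph{Probability and Measure}.
\newblock Wiley, New York, third edition, 1995.

\bibitem[Ferger(2025)]{Ferger2025}
D.~Ferger.
\newblock Minimizers of U-processes and their domains of attraction.
\newblock arXiv:2503.14467, 2025.

\bibitem[Ghosh(1971)]{Ghosh1971}
J.~K. Ghosh.
\newblock A new proof of the Bahadur representation of quantiles and an application.
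\newblock \emph{Annals of Mathematical Statistics}, 42(6):1957--1961, 1971.

\bibitem[Hjort and Pollard(1993)]{Hjort1993}
N.~L. Hjort and D.~Pollard.
\newblock Asymptotics for minimisers of convex processes.
\newblock Preprint, 1993. arXiv:1107.3806.

\bibitem[Huber(1964)]{Huber1964}
P.~J. Huber.
\newblock Robust estimation of a location parameter.
\newblock \emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem[Maanan et~al.(2025a)]{Maanan2025a}
S.~Maanan, A.~Dermoune, and A.~El~Ghini.
\newblock Smoothed quantile estimation via interpolation to the mean.
\newblock arXiv:2510.26447, 2025a.

\bibitem[Maanan et~al.(2025b)]{Maanan2025b}
S.~Maanan, A.~Dermoune, and A.~El~Ghini.
\newblock Interpolated quantile estimation: a unified framework bridging quantiles and
the mean.
\newblock arXiv:2512.19187, 2025b.

\bibitem[Maanan et~al.(2026)]{Maanan2026}
S.~Maanan, A.~Dermoune, A.~El~Ghini, and D.~Ounaissi.
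\newblock Robust interpolated quantile estimators: asymptotic theory and efficiency.
\newblock arXiv:2607.26714, 2026.

\bibitem[Serfling(1980)]{Serfling1980}
R.~J. Serfling.
\newblock \emph{Approximation Theorems of Mathematical Statistics}.
\newblock Wiley, New York, 1980.

\bibitem[Smirnov(1952)]{Smirnov1952}
N.~V. Smirnov.
\newblock Limit distributions for the terms of a variational series.
\newblock \emph{American Mathematical Society Translations}, no.~67, 1952.
Russian original, 1949.

\end{thebibliography}
\end{document}
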